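\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,algorithm,float}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Games}{\mathcal{G}(A,M)}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{On the Price of Synchrony in Diagonally Dominant\\ Stochastic Nash Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many stochastic gradients each player must evaluate to come within expected distance $\epsilon$ of equilibrium in the strictly diagonally dominant stochastic Nash games of Lei, Shanbhag, Pang and Sen. We fix the matrix $A$ that bounds the normalized interactions and a common bound $M^2$ on the second moments of the sampled gradients, and take the worst case over games of any dimension. Let $\kappa=\|(I-A)^{-1}\|_\infty$, $\epsilon\le M/512$ and $Q=M^2/\epsilon^2$. We prove the following, with universal constants. (i) For every $A$, the best synchronous scheme needs $\Theta(\kappa^2Q)$ gradients per player. The lower bound applies to every scheme, even a centralized one, in which the gradient counts of two players never differ by more than a small multiple of $\kappa Q$. (ii) For every acyclic $A$, a cyclic inexact best-response scheme needs only $O(\kappa Q)$ gradients per player, which is optimal. Synchrony therefore costs a factor of order $\kappa$ on these networks, and it costs no more on any network. (iii) On a cycle of $m$ equal tiers the factor is $\Theta(\min\{m,\kappa\})$. It is $\Theta(1)$ when all entries of $A$ are at most $2/N$, where $N$ is the number of players, and on sufficiently good expanders.
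\end{abstract}

\section{Introduction}

In a stochastic Nash game, each of $N$ players minimizes an expected cost that depends on the strategies of the others and is accessible through sampled gradients. If the curvature of each cost in the player's own strategy dominates its sensitivity to the rivals, then the best-response (BR) map is contractive \cite{FP}. Lei, Shanbhag, Pang and Sen \cite{LSPS} used this property to analyze schemes in which each BR is approximated by projected stochastic gradient (SG) steps. Their synchronous scheme reaches accuracy $\epsilon$ with $O(N/\epsilon^2)$ steps per player. Their bounds for randomized and asynchronous updates are in general larger, and they interpret the difference as a cost of these forms of flexibility. They leave lower bounds open \cite[Remark 3(iii)]{LSPS}.

Later work on upper bounds includes variable sample-size schemes \cite{LS} and asynchronous gradient play under a dominance condition \cite{WYZJ}. For contractions of a Hilbert space with known modulus $a$ and noise variance $\sigma^2$, Shehu \cite{Shehu} identifies the optimal statistical term $\sigma^2(1-a)^{-2}\epsilon^{-2}$, using two affine maps for the lower bound. Luo, Rodomanov and Stich \cite{LRS} prove communication lower bounds for gradient-span methods in deterministic saddle problems with distributed variables. Lower bounds for parallel stochastic methods whose workers sample a common function or operator appear in \cite{WWSMS,NDDG}, and \cite{BT} compares synchronous and asynchronous minimization when workers have different speeds. We know of no earlier lower bound for games that is tight for each interaction matrix, nor of one that separates synchronous from asynchronous schemes in the number of gradients per player.

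\medskip
{\bf Challenge and motivation:} Let $A$ be the interaction matrix, let $\kappa=\|(I-A)^{-1}\|_\infty$, and let $M^2$ bound the second moments (see Section~\ref{sec:form}). Classical asymptotics suggest that the order of updates should hardly matter. On a fixed regular game with an interior equilibrium, averaged stochastic approximation is synchronous and asymptotically efficient \cite{PJ,DDJ}. After $n$ independent samples per player, its asymptotic variance for player $i$ is at most
\[
\frac{M^2}{n}\sum_j\big[(I-A)^{-1}\big]_{ij}^2 .
\]
The sum is at most $\kappa$ on an acyclic network. On the uniform complete network it tends to $1$ as $N\to\infty$ with $\kappa$ fixed, because the errors of different players cancel. Linearized lower bounds therefore cannot establish the order $\kappa^2$ on these networks. We show that $\kappa^2$ is nevertheless the correct worst-case order for synchronous schemes on every network.

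\medskip
{\bf A network-chain approach:} We divide each strategy into about $\kappa$ blocks, each with a hidden direction. A player's signal in one block appears only after some of its rivals have found their previous block. Noise then delays the discovery, as in the probabilistic zero-chains of Arjevani et al.\ \cite{ACDFSW}. Hiding a chain by random directions is also standard \cite{WWSMS,ACDFSW}. The new difficulty is that many players search at once, so a few will get far ahead by chance and pull their neighbors along. We design the noise so that this effect is controlled by a linear inequality in $A$, with no loss in $N$ or in the degrees.

\medskip
{\bf Contributions:} Table~\ref{tab} summarizes the results. They concern strictly diagonally dominant games, are worst-case over the dimension, and assume $\epsilon\le M/512$. We write $Q=M^2/\epsilon^2$.

\paragraph{(i) \em Synchronous and randomized schemes:} For every $A$, the complexity per player is $\Theta(\kappa^2Q)$ for synchronous schemes. The same holds for uniformly randomized schemes with predetermined inner-loop lengths. More generally, suppose a scheme uses at most $n$ gradients per player and no player ever leads another by more than $\Delta$ gradients. Then $n+\kappa\Delta=\Omega(\kappa^2Q)$.

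\paragraph{(ii) \em Gains from asynchrony:} A cyclic inexact BR scheme has complexity $O(\omega\kappa Q)$, where $\omega\in[1,\kappa]$ measures the feedback against the update order. On every acyclic network it attains the optimal order $\kappa Q$. There the complexity drops from $\Theta(\kappa^2Q)$ to $\Theta(\kappa Q)$ as the permitted lead crosses a threshold of order $\kappa Q$.

\paragraph{(iii) \em Limits of asynchrony:} The gain is $O(\kappa)$ on every network and $\Theta(\min\{m,\kappa\})$ on a cycle of $m$ equal tiers. It is bounded when all entries of $A$ are at most $2/N$, and on sufficiently good expanders. For entries at most $2/N$, the complexity under the Euclidean criterion of \cite{LSPS} is $\Theta(N\kappa^2Q)$ over all schemes, which supplies the lower bound left open there.

\begin{table}[H]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Network & Synchronous & Unrestricted & Reference\\ \hline
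every $A$ & $\Theta(\kappa^2Q)$ & $\Omega(\kappa Q)$ and $O(\omega\kappa Q)$ & Theorems \ref{thm:syn}, \ref{thm:cyc}\\ \hline
acyclic & $\Theta(\kappa^2Q)$ & $\Theta(\kappa Q)$ & Corollary \ref{cor:acyc}\\ \hline
cycle of $m$ equal tiers & $\Theta(\kappa^2Q)$ & $\Theta((\kappa+\kappa^2/m)Q)$ & Corollary \ref{cor:tier}\\ \hline
entries at most $2/N$ & $\Theta(\kappa^2Q)$ & $\Theta(\kappa^2Q)$ & Theorem \ref{thm:dense}\\ \hline
expander with $\lambda\le\kappa^{-2}$ & $\Theta(\kappa^2Q)$ & $\Theta(\kappa^2Q)$ & Theorem \ref{thm:exp}\\ \hline
\end{tabular}
\caption{Stochastic gradients per player for an $\epsilon$-NE$_\infty$.}\label{tab}
\end{table}

{\bf Organization:} Section~\ref{sec:form} defines the games and schemes, and Section~\ref{sec:hard} constructs the hard games. Sections~\ref{sec:syn} and~\ref{sec:asy} treat synchronous and asynchronous schemes, respectively. Section~\ref{sec:end} discusses what remains open.

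\medskip
{\bf Notations:} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\one$ for the all-ones vector, $\ind\{\cdot\}$ for an indicator, $\Pi_X$ for the projection onto $X$, and $\bar v$ for the average of the entries of $v\in\mathbb{R}^N$. Inequalities between vectors are entrywise. The symbols $O$, $\Omega$ and $\Theta$ hide only universal constants.

\section{Problem Formulation and Preliminaries}\label{sec:form}

\subsection{Problem statement}

Player $i\in\{1,\dots,N\}$ minimizes $f_i(x)=\E[\psi_i(x_i,x_{-i};\xi)]$ over $x_i\in X_i$, and $X=\prod_iX_i$. Throughout, $A=[a_{ij}]$ is a nonnegative $N\times N$ matrix with zero diagonal and $\|A\|_\infty<1$. For $M>0$, the class $\Games$ consists of the games, of any finite dimension, that satisfy the following.

\begin{assumption}\label{ass}
For every player $i$:\\
(a) $X_i$ is nonempty, compact and convex, and $f_i$ is twice continuously differentiable near $X$;\\
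(b) $\nabla^2_{x_i}f_i\succeq I$ and $\|\nabla^2_{x_ix_j}f_i\|\le a_{ij}$ on $X$ for all $j\ne i$;\\
(c) $\psi_i$ is differentiable in $x_i$, with $\E[\nabla_{x_i}\psi_i(x;\xi)]=\nabla_{x_i}f_i(x)$ and $\E\|\nabla_{x_i}\psi_i(x;\xi)\|^2\le M^2$ on $X$.
\end{assumption}

This is the setting of Assumptions 1 and 5 of \cite{LSPS}, after each cost is divided by its strong convexity modulus. In their notation, $a_{ij}=\zeta_{ij,\max}/\zeta_{i,\min}$ and $M=\max_iM_i/\zeta_{i,\min}$, so $A$ is their matrix $\Gamma$ at $\mu=0$. Each game in the class has a unique Nash equilibrium $x^*$ \cite{FP}. As in \cite{LSPS}, a random profile $\hat x$ is an $\epsilon$-NE$_\infty$ if $\max_i\E\|\hat x_i-x_i^*\|\le\epsilon$, and an $\epsilon$-NE$_2$ if $\E\|\hat x-x^*\|\le\epsilon$. We always assume $0<\epsilon\le M/512$, and we put
\[
b=(I-A)^{-1}\one=\sum_{k\ge0}A^k\one,\qquad \kappa=\|b\|_\infty,\qquad Q=M^2/\epsilon^2\ge2^{18}.
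\]
The vector $b$ is the Katz--Bonacich centrality familiar from network games \cite{BCZ}. If all rows of $A$ sum to $a$, then $\kappa=1/(1-a)$.

\subsection{Schemes and their complexity}

A {\em scheme} knows $A$, $M$ and $X$. It makes a sequence of calls and then outputs $\hat x\in X$. Call $t$ names a player $i_t$, a profile $x\in X$ and an index $s$. It returns $\nabla_{x_{i_t}}\psi_{i_t}(x;\xi^s)$, where $\xi^1,\xi^2,\dots$ are independent copies of $\xi$ that are not otherwise observed. Calls and output are measurable functions of an independent random seed and of all earlier answers. Thus communication is free and samples may be reused. Our upper bounds use only fresh samples and the exchange of strategies.

A scheme has {\em budget} $n\in\{1,2,\dots\}$ if no player ever makes more than $n$ calls. It has {\em lead} $\Delta\ge1$ if, at all times, the numbers of calls made by any two players differ by at most $\Delta$. We call it {\em synchronous} if it has lead $1$. This includes \cite[Algorithm 1]{LSPS}: the inner loops of one major iteration do not use each other's answers, so they can be padded to equal length and interleaved.

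A {\em randomized scheme with mean budget} $n$ works in rounds. In round $k$, one player is drawn uniformly and independently of the past and makes $h_k$ calls. The numbers $h_k$ are fixed in advance and sum to $Nn$.

We denote by $n_{\rm syn}$, $n_{\rm ran}$ and $n_{\rm all}$ the least $n$ for which a synchronous scheme, a randomized scheme, or a scheme of budget $n$ with arbitrary lead returns an $\epsilon$-NE$_\infty$ on every game in $\Games$. The {\em price of synchrony} is $n_{\rm syn}/n_{\rm all}$.

\subsection{Two preliminary lemmas}

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass}, each $X_i$ has diameter at most $2M$. Let $x\in X$, $e_j=\|x_j-x_j^*\|$ and $\gamma\ge0$. The SG step $x_i^+=\Pi_{X_i}[x_i-\gamma\nabla_{x_i}\psi_i(x;\xi)]$ satisfies
\begin{equation}\label{eq:step}
\E\|x_i^+-x_i^*\|^2\le(1-2\gamma)e_i^2+2\gamma e_i(Ae)_i+\gamma^2M^2 .
\end{equation}
\end{lemma}
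\pf The diameter bound follows from strong convexity and $\|\nabla_{x_i}f_i\|\le M$. Assumption~\ref{ass}(b) and the optimality of $x_i^*$ give
\[
\langle\nabla_{x_i}f_i(x),x_i-x_i^*\rangle\ge\langle\nabla_{x_i}f_i(x)-\nabla_{x_i}f_i(x^*),x_i-x_i^*\rangle\ge e_i^2-e_i(Ae)_i .
\]
Now use the nonexpansiveness of the projection and expand the square. \eop

\begin{lemma}\label{lem:L}
The vectors $A^k\one$ are nonincreasing in $k$. The least integer $L_*$ with $\|A^{L_*}\|_\infty<1/2$ satisfies $L_*\ge\kappa/2$ and $\|A^{L_*-1}\one\|_\infty\ge1/2$.
\end{lemma}
\pf The first claim follows from $A\one\le\one$, and the last from the minimality of $L_*$. By submultiplicativity, $\kappa\le\sum_k\|A^k\|_\infty\le L_*\sum_{s\ge0}2^{-s}=2L_*$. \eop

\section{A Family of Hard Games}\label{sec:hard}

\subsection{Description of the games}

The parameters are integers $L,d\ge1$, a number $p\in(0,1/L]$ and a threshold $\tau>0$. Put $c=M\sqrt p/16$. Each strategy has $L$ blocks $x_{i,1},\dots,x_{i,L}\in\mathbb{R}^d$, and $X_i$ is the ball of radius $c\sqrt L$ about the origin. The game is determined by independent unit vectors $\theta_{i,k}$, uniform on $\{\pm d^{-1/2}\}^d$.

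Let $g$ be the convolution of $t\mapsto\min\{c,(t-3\tau/2)_+\}$ with a smooth probability density supported on $[-\tau/2,\tau/2]$. Then
\[
0\le g\le c,\qquad 0\le g'\le1,\qquad g(t)=0\ \text{ for }t\le\tau,\qquad g(t)\ge t-2\tau\ \text{ for }t\le c .
\]
For a profile $x$, define the overlaps and the signals by
\begin{equation}\label{eq:S}
u_{j,k}=\langle\theta_{j,k},x_{j,k}\rangle,\qquad S_{i,1}=c,\qquad S_{i,k}=\sum_ja_{ij}\,g(u_{j,k-1})\quad(2\le k\le L).
\end{equation}
Let $\ell_j$ be the largest $k$ with $u_{j,k}>\tau$, or $0$ if there is none, and set
\begin{equation}\label{eq:q}
Z_i=1+\sum_ja_{ij}(4^{\ell_j}-1),\qquad r_{i,k}=\frac{Z_i}{2\cdot4^k},\qquad
q_{i,k}=\begin{cases}1,&r_{i,k}\ge1,\\ p\,r_{i,k}^{3/2},&r_{i,k}<1.\end{cases}
\end{equation}
A sample $\xi=(\xi_{i,k})$ has independent coordinates, uniform on $(0,1]$. The sampled cost is
\begin{equation}\label{eq:psi}
\psi_i(x;\xi)=\tfrac12\|x_i\|^2-\sum_{k=1}^L\ind\{\xi_{i,k}\le q_{i,k}\}\,\frac{S_{i,k}}{q_{i,k}}\,u_{i,k}.
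\end{equation}
Since $a_{ii}=0$, neither $S_{i,k}$ nor $q_{i,k}$ depends on $x_i$.

The number $\log_4Z_i$ measures how far the rivals of player $i$ have advanced. Blocks below it are returned without noise, while blocks above it are returned with geometrically decreasing probability. Because $r_{i,k+1}=r_{i,k}/4$, we have
\begin{equation}\label{eq:geo}
\sum_{k:\,r_{i,k}<1}r_{i,k}^{1/2}\le2 .
\end{equation}
The exponent $3/2$ in \eqref{eq:q} is chosen so that \eqref{eq:geo} bounds both the variance and the expected progress.

\begin{lemma}\label{lem:game}
For every $\theta$, the game \eqref{eq:psi} belongs to $\Games$. Its equilibrium is $x^*_{i,k}=y_{i,k}\theta_{i,k}$, where
\[
y_{i,k}\ge c\,(A^{k-1}\one)_i-2\tau(k-1).
\]
\end{lemma}
\pf The expected cost $f_i(x)=\frac12\|x_i\|^2-\sum_kS_{i,k}u_{i,k}$ is smooth, and $\nabla^2_{x_i}f_i=I$. The matrix $\nabla^2_{x_ix_j}f_i$ has the blocks $-a_{ij}g'(u_{j,k-1})\theta_{i,k}\theta_{j,k-1}^T$ in positions $(k,k-1)$ and zeros elsewhere. Its norm is therefore at most $a_{ij}$.

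For $k\ge2$, the bound $\sum_ja_{ij}\le1$ gives
\[
S_{i,k}\le c\sum_ja_{ij}\ind\{\ell_j\ge k-1\}\le c\,4^{1-k}\sum_ja_{ij}4^{\ell_j}\le c\,4^{1-k}Z_i=8c\,r_{i,k}.
\]
The same bound holds for $k=1$ because $Z_i\ge1$. Also $0\le S_{i,k}\le c$, so $\|\nabla_{x_i}f_i\|\le2c\sqrt L$. By \eqref{eq:geo},
\[
\E\|\nabla_{x_i}\psi_i\|^2\le4c^2L+\sum_{k:\,r_{i,k}<1}\frac{S_{i,k}^2}{q_{i,k}}\le4c^2L+\frac{128c^2}{p}\le\frac{M^2}{64}+\frac{M^2}{2}.
\]
This proves membership in $\Games$.

The BR of player $i$ is $(S_{i,k}\theta_{i,k})_k$, which lies in $X_i$. Hence the equilibrium is given by $y_{i,1}=c$ and $y_{i,k+1}=\sum_ja_{ij}g(y_{j,k})$. These numbers lie in $[0,c]$, and the stated bound follows by induction from $g(t)\ge t-2\tau$. \eop

\subsection{Reduction to a censored run}

Fix a scheme that makes at most $T$ calls. We define a {\em censored run}, with the same $\theta$, seed and samples, together with levels $K_j(t)\in\{0,\dots,L\}$ that start from $0$. Suppose that call $t$ is made by player $i$ at the profile $x$ with the sample $\xi$.
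\begin{enumerate}
\item[(1)] Compute \eqref{eq:S} and \eqref{eq:q} with $u_{j,k}$ replaced by $0$ whenever $k>K_j(t-1)$.
\item[(2)] Say that block $k$ {\em fires} if $\xi_{i,k}\le q_{i,k}$. Block $k$ of the answer is $x_{i,k}-(S_{i,k}/q_{i,k})\theta_{i,k}$ if it fires, and $x_{i,k}$ otherwise.
\item[(3)] Let $K_i(t)$ be the maximum of $K_i(t-1)$ and the indices that fired. The other levels are unchanged.
\end{enumerate}
All processes stay constant once the scheme stops, and $K_i$ denotes the final level.

Let $\Hist_t$ be generated by the seed, the firing outcomes of the first $t$ calls, and the directions $\theta_{j,k}$ with $k\le K_j(t)$. The first $t$ answers, the next call and its thresholds $q_{i,k}$ are $\Hist_t$-measurable. Passing from $\Hist_t$ to $\Hist_{t+1}$ only compares sample coordinates with these thresholds and then discloses the corresponding directions. It follows by induction that, given $\Hist_t$, the undisclosed directions and all sample coordinates are independent. The former keep their original law, and the latter are uniform on intervals.

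If $k>K_i(t)$, then block $k$ of player $i$ has never fired. The corresponding coordinate of any sample, used or not, is thus uniform on some interval $(q',1]$. Since $(q-q')_+/(1-q')\le q$, such a block fires at a call of player $i$ with conditional probability at most $q_{i,k}$.

\begin{proposition}\label{prop:err}
Given $L$, $p$, $T$ and $\eta>0$, one can choose $\tau$ and $d$ so that every scheme with at most $T$ calls satisfies
\[
\E\|\hat x_i-x_i^*\|\ge\frac{M}{16}\sqrt{pL}\,(A^{L-1}\one)_i\Big(1-\frac{\E K_i}{L}\Big)-\eta\qquad\text{for all }i .
\]
The left side refers to the true run, and both expectations include the choice of $\theta$.
\end{proposition}
\pf Treat the output as one more queried profile. Let $B$ be the event that some profile queried in the censored run has $u_{j,k}>\tau$ for an index $k$ above the current level of player $j$. Such a direction is conditionally independent of the query, and $\|x_{j,k}\|\le M$. Hoeffding's inequality therefore gives
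\[
\mathbb{P}(B)\le(T+1)NL\exp\big(-d\tau^2/(2M^2)\big).
\]
In \eqref{eq:S} and \eqref{eq:q}, an overlap of at most $\tau$ has the same effect as an overlap of $0$. So the two runs coincide outside $B$.

Put $w=A^{L-1}\one$. Outside $B$, Lemmas~\ref{lem:L} and~\ref{lem:game} give $\|\hat x_{i,k}-x^*_{i,k}\|\ge y_{i,k}-\tau\ge cw_i-2\tau L$ for every $k>K_i$. By the Cauchy--Schwarz inequality,
\[
\|\hat x_i-x_i^*\|\ge L^{-1/2}\sum_{k>K_i}\|\hat x_{i,k}-x^*_{i,k}\|\ge c\sqrt L\,w_i(1-K_i/L)-2\tau L^{3/2}.
\]
The right side never exceeds $M$. Take expectations, and choose first $\tau$ and then $d$ so that $2\tau L^{3/2}+M\,\mathbb{P}(B)\le\eta$. \eop

\subsection{Rate of progress}

Call a firing of block $k$ at call $t$ by player $i$ {\em lucky} if $k>K_i(t-1)$ and $r_{i,k}<1$. Let $J_i(t)$ be the sum of $4^k$ over the lucky firings of player $i$ in the first $t$ calls, and let $V_i(t)=4^{K_i(t)}-1$. Both are bounded and nondecreasing in $t$.

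\begin{lemma}\label{lem:prog}
In the censored run of any scheme,
\begin{align}
V(t)&\le J(t)+\tfrac12AV(t),\label{eq:free}\\
\E\big[J_i(t)-J_i(t-1)\,\big|\,\Hist_{t-1}\big]&\le p\,\ind\{i_t=i\}\big(1+(AV(t-1))_i\big).\label{eq:drift}
\end{align}
\end{lemma}
\pf At call $t$, censoring gives $\ell_j\le K_j(t-1)$ and hence $Z_i\le1+(AV(t-1))_i$.

Suppose that $K_i(t)=k\ge1$, and consider the firing that raised the level of player $i$ to $k$. If it was lucky, then $V_i(t)\le J_i(t)$. Otherwise $r_{i,k}\ge1$ at that call, so $4^k\le Z_i/2\le(1+(AV(t))_i)/2$. In both cases \eqref{eq:free} holds.

When $i_t=i$, the left side of \eqref{eq:drift} is at most
\[
\sum_{k:\,r_{i,k}<1}p\,r_{i,k}^{3/2}\,4^k=\frac{pZ_i}{2}\sum_{k:\,r_{i,k}<1}r_{i,k}^{1/2}\le pZ_i ,
\]
by \eqref{eq:geo}. Otherwise it is zero. \eop

\section{Synchronous and Randomized Schemes}\label{sec:syn}

\subsection{A lower bound in terms of the lead}

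\begin{theorem}\label{thm:lead}
Consider a scheme with budget $n$ and lead $\Delta$. For every integer $L\ge1$, there is a finitely supported distribution on $\Games$ under which
\[
\E\|\hat x_i-x_i^*\|\ge\frac{M}{65}\min\Big\{1,\frac{L}{\sqrt{n+3L\Delta}}\Big\}\,(A^{L-1}\one)_i\qquad\text{for all }i .
\]
For a randomized scheme with mean budget $n$, the same holds with $\Delta=0$.
\end{theorem}
\pf Use the games of Section~\ref{sec:hard} with $T=Nn$, $h=\max\{L,\,n/L+3\Delta\}$ and $p=1/(4h)$. Then $\sqrt{pL}=\frac12\min\{1,L/\sqrt{n+3L\Delta}\}$. By Proposition~\ref{prop:err} with a sufficiently small $\eta$, it is enough to show that $\E K_i\le L/2$ for all $i$.

Let $\varphi(t)=1+2\max_i\E J_i(t)$. Taking expectations in \eqref{eq:free} gives $\max_i\E V_i(t)\le2\max_i\E J_i(t)$. Hence
\begin{equation}\label{eq:phi}
1+\E(AV(t))_i\le\varphi(t)\qquad\text{and}\qquad\E K_i(t)\le\log_4\varphi(t),
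\end{equation}
where the second bound uses Jensen's inequality. We show that the final value of $\varphi$ is at most $2^L$.

Suppose first that the scheme has lead $\Delta$. Let $\nu=\lceil n/L\rceil$ and $t_s=sN\nu$ for $0\le s\le L$, so the scheme has stopped by time $t_L$. Each player's count is always within $\Delta$ of the average count. Each player therefore makes at most $\nu+2\Delta\le h$ calls in $(t_{s-1},t_s]$. Summing \eqref{eq:drift} over this interval and using the monotonicity of $V$, we obtain
\[
\E J_i(t_s)-\E J_i(t_{s-1})\le ph\,\big(1+\E(AV(t_s))_i\big)\le\varphi(t_s)/4 .
\]
Thus $\varphi(t_s)\le\varphi(t_{s-1})+\varphi(t_s)/2$, that is, $\varphi(t_s)\le2\varphi(t_{s-1})$. Since $\varphi(0)=1$, we get $\varphi(t_L)\le2^L$.

Now consider a randomized scheme. While player $i$ is making calls, $(AV)_i$ does not change, because $a_{ii}=0$. The player drawn in round $k$ is independent of the value of $V$ at the start of that round. By \eqref{eq:drift} and \eqref{eq:phi}, round $k$ multiplies $\varphi$ by at most $1+2ph_k/N$. The final value is at most $e^{2pn}\le e^{L/2}\le2^L$. \eop

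\subsection{A matching scheme}

The upper bound uses ordinary projected SG steps, with step sizes proportional to the centralities. Start from any profile in $X$. At iteration $t=0,1,\dots$, either every player is active ($\pi=1$) or one uniformly drawn player is active ($\pi=1/N$). Each active player $i$ takes one SG step at the current profile, with a fresh sample and step size $b_i/(\pi t+1)$.

\begin{proposition}\label{prop:sg}
Under Assumption~\ref{ass}, the profile after $t$ iterations satisfies $\E\|x_i-x_i^*\|^2\le12M^2b_i^2/(\pi t+1)$ for all $i$.
\end{proposition}
\pf The case $t=0$ follows from the diameter bound. Assume the claim at $t$. Put $s=\pi t+1$, $W=12M^2/s$ and $\gamma=b_i/s$. If $\gamma>1/2$, then $s+\pi\le3b_i^2$, and the claim for player $i$ at $t+1$ again follows from the diameter bound.

Let $\gamma\le1/2$. From $2e_ie_j\le e_i^2b_j/b_i+e_j^2b_i/b_j$ and $Ab=b-\one$, we get
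\[
2\E[e_i(Ae)_i]\le(1-1/b_i)\big(\E e_i^2+b_i^2W\big).
\]
By \eqref{eq:step}, the mean squared error of player $i$ after a step is at most
\[
(1-\gamma-1/s)\,\E e_i^2+(\gamma-1/s)\,b_i^2W+\gamma^2M^2\le b_i^2\big[(1-2/s)W+M^2/s^2\big],
\]
since $1/s\le\gamma\le1/2$. The step is taken with probability $\pi$. The mean squared error at $t+1$ is therefore at most
\[
b_i^2\big[(1-2\pi/s)W+\pi M^2/s^2\big]\le12M^2b_i^2\,\frac{s-\pi}{s^2}\le\frac{12M^2b_i^2}{s+\pi},
\]
as required. \eop

\subsection{Overall iteration complexity}

\begin{theorem}\label{thm:syn}
For every $A$, a scheme with budget $n$ and lead $\Delta$ that returns an $\epsilon$-NE$_\infty$ on all of $\Games$ satisfies
\begin{equation}\label{eq:trade}
n+\kappa\Delta\ge2^{-17}\kappa^2Q .
\end{equation}
Moreover, $n_{\rm syn}$ and $n_{\rm ran}$ both lie in $[\,2^{-18}\kappa^2Q,\ 12\kappa^2Q\,]$, and $n_{\rm all}\ge2^{-18}\kappa Q$.
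\end{theorem}
\pf Apply Theorem~\ref{thm:lead} with $L=L_*$. Since $L/\sqrt{n+3L\Delta}$ increases with $L$, Lemma~\ref{lem:L} gives
\[
\epsilon\ge\frac{M}{130}\min\Big\{1,\frac{\kappa}{\sqrt{4n+6\kappa\Delta}}\Big\}.
\]
As $\epsilon<M/130$ and $6\cdot130^2<2^{17}$, this proves \eqref{eq:trade}, and also its version with $\Delta=0$ for randomized schemes. For synchronous schemes, use $\Delta=1$ and $\kappa\le2^{-18}\kappa^2Q$. Every scheme with budget $n$ has lead $n$, which gives the bound on $n_{\rm all}$. The upper bounds follow from Proposition~\ref{prop:sg} with $\pi t=\lfloor12\kappa^2Q\rfloor$. \eop

Up to a logarithm, the centralities also determine the error of each individual player.

\begin{corollary}\label{cor:player}
Let $n\ge4\kappa^2$. Over synchronous schemes with budget $n$, the minimax value of $\E\|\hat x_i-x_i^*\|$ on $\Games$ lies between $Mb_i/(130\sqrt n\log_2(4\kappa))$ and $Mb_i\sqrt{12/n}$. The same holds for $\E\|\hat x-x^*\|$ with $\|b\|$ in place of $b_i$.
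\end{corollary}
\pf The upper bounds follow from Proposition~\ref{prop:sg}. Let $L_0$ be the least power of two with $L_0\ge\kappa$. By monotonicity and $b\le L_0\one$,
\[
b=\sum_{k=0}^{L_0-2}A^k\one+A^{L_0-1}b\le\sum_{L\in\{1,2,4,\dots,L_0\}}L\,A^{L-1}\one .
\]
The last sum has at most $\log_2(4\kappa)$ terms, and each has $L\le\sqrt n$. For each of them, Theorem~\ref{thm:lead} gives a distribution under which the vector of expected errors is at least $ML\,A^{L-1}\one/(130\sqrt n)$. Choose the term with the largest $i$th entry, or with the largest norm. In the latter case, use $\E\|\hat x-x^*\|\ge\|(\E\|\hat x_i-x_i^*\|)_i\|$. \eop

\begin{remark}\rm Two consequences of \eqref{eq:trade} are worth noting.\\
{\bf (i)} Gauss--Seidel gradient play with one sample per update has lead $1$, so it is subject to the synchronous lower bound. To improve on that bound, some player must get $\Omega(\kappa Q)$ calls ahead of another, as happens with long BR inner loops.\\
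{\bf (ii)} Suppose that each player can make one call per unit of time. Dummy calls for idle players make any scheme synchronous. Every scheme thus needs time $\Omega(\kappa^2Q)$, and the gains in the next section are gains in sampling effort.
\end{remark}

\section{Asynchronous Schemes}\label{sec:asy}

\subsection{Algorithm design}

Fix a numbering of the players. Write $A=A_-+A_+$, with $A_-$ strictly lower triangular and $A_+$ strictly upper triangular. Define
\[
z=\one+(I-A)^{-1}A_+\one,\qquad \omega=\|z\|_\infty .
\]
Since $\one\le z\le b$, we have $1\le\omega\le\kappa$. For the killed random walk with transition matrix $A$ started at $i$, the number $z_i-1$ is the expected number of moves to a player with a higher index.

Algorithm~\ref{alg} is a variant of the cyclic scheme in \cite[Section 5]{LSPS}, with no proximal term and different inner loops. Its analysis combines familiar tools: the Gauss--Seidel splitting \cite{BeTs}, the step size $2/(t+1)$ of \cite{LSB}, and a recursion for squared errors with geometrically growing sample sizes (cf.\ \cite{Shehu}).

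\begin{algorithm}[H]
\caption{Cyclic inexact BR scheme}\label{alg}
Start from any $x\in X$. In stage $s=1,\dots,\lceil\log_2(4Q)\rceil$, put $h=\lceil2^{s+1}\kappa\rceil$ and perform $\lceil4\omega\rceil$ sweeps. In a sweep, the players $i=1,\dots,N$ act in turn:
\begin{enumerate}
\item[(1)] Player $i$ reads the current $x_{-i}$ and keeps it fixed.
\item[(2)] For $t=1,\dots,h$, it draws a fresh $\xi$ and sets $x_i:=\Pi_{X_i}\big[x_i-\frac{2}{t+1}\nabla_{x_i}\psi_i(x;\xi)\big]$.
\end{enumerate}
Return the final profile $\hat x$.
\end{algorithm}

\subsection{Overall iteration complexity}

\begin{theorem}\label{thm:cyc}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} satisfies $\E\|\hat x_i-x_i^*\|^2\le\epsilon^2$ for all $i$. It has budget at most $240\,\omega\kappa Q$ and lead at most $24\,\kappa Q$.
\end{theorem}
\pf Condition on the profile at the start of an inner loop of player $i$. The number $(Ae)_i$ is constant during the loop. Let $D_t$ be the mean squared error of player $i$ after $t$ steps, minus $(Ae)_i^2$. By \eqref{eq:step} and $2e_i(Ae)_i\le e_i^2+(Ae)_i^2$,
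\[
D_t\le\frac{t-1}{t+1}D_{t-1}+\frac{4M^2}{(t+1)^2}.
\]
Induction gives $D_t\le4M^2/(t+1)$ for $t\ge1$. Also $(Ae)_i^2\le\sum_ja_{ij}e_j^2$, because the row sums are at most $1$.

Let $v$ and $v^+$ be the vectors of mean squared errors before and after a sweep, and put $\delta=4M^2/h$. We have shown that $v^+\le A_-v^++A_+v+\delta\one$. The matrix $(I-A_-)^{-1}$ is nonnegative and $b=Ab+\one$, so
\[
v^+-\delta b\le G(v-\delta b),\qquad\text{where }G=(I-A_-)^{-1}A_+ .
\]
From $A_+\one\le(I-A_-)\one$ we get $G\one\le\one$. From $(I-A)(z-\one)=A_+\one$ we get $z=\one+Gz$. Hence, for every integer $R\ge0$,
\[
(R+1)G^R\one\le\sum_{k=0}^RG^k\one\le z\le\omega\one .
\]
With $R=\lceil4\omega\rceil$, stage $s$ therefore replaces $\|v\|_\infty$ by at most
\[
\delta\kappa+\|v\|_\infty/4\le2M^22^{-s}+\|v\|_\infty/4 .
\]
Initially $\|v\|_\infty\le4M^2$, so $\|v\|_\infty\le4M^22^{-s}$ after stage $s$. This is at most $\epsilon^2$ after the last stage.

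Finally, $h\le3\kappa2^s$ in stage $s$, and $2^s\le8Q$ in the last stage. The lead is thus at most $24\kappa Q$, and the budget is at most $5\omega\cdot3\kappa\cdot16Q$. \eop

\begin{corollary}[{\bf Acyclic networks}]\label{cor:acyc}
Suppose that the directed graph of $A$ has no cycle. Then $n_{\rm all}=\Theta(\kappa Q)$, and the price of synchrony is $\Theta(\kappa)$. The least budget for an $\epsilon$-NE$_\infty$ among schemes with lead $\Delta$ is $\Theta(\kappa^2Q)$ if $\Delta\le2^{-18}\kappa Q$, and $\Theta(\kappa Q)$ if $\Delta\ge24\kappa Q$.
\end{corollary}
\pf Number the players so that $A_+=0$, which gives $\omega=1$. Then apply Theorems~\ref{thm:syn} and~\ref{thm:cyc}. \eop

For example, the chain with $a_{i,i-1}=1-1/N$ has $\kappa=\Theta(N)$. On it, synchronous schemes need $\Theta(N^2Q)$ gradients per player, while Algorithm~\ref{alg} needs $O(NQ)$.

\subsection{Complexity bounds for arbitrary schedules}

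We now identify networks on which the gain is smaller. The next bound allows the total number of calls to be shared among the players in any adaptive way.

\begin{theorem}[{\bf Dense networks}]\label{thm:dense}
Suppose that $a_{ij}\le\beta/N$ for all $i,j$, where $\beta\ge1$. Consider a scheme that makes at most $Nn$ calls in total and returns an $\epsilon$-NE$_\infty$ on all of $\Games$.\\
(a) If all row sums of $A$ are equal, then $n\ge2^{-18}\kappa^2Q/\beta$.\\
(b) For arbitrary row sums, if $\epsilon\le M/(256\beta)$, then $n\ge2^{-20}\kappa^2Q/\beta^4$.\\
If the scheme returns an $\epsilon$-NE$_2$, then both bounds hold with $NQ$ in place of $Q$.
\end{theorem}
\pf Multiplying \eqref{eq:free} by $A$ gives $\|AV\|_\infty\le\beta\bar J+\frac12\|AV\|_\infty$, so $\|AV\|_\infty\le2\beta\bar J$. Using \eqref{eq:free} again, we get $\bar V\le(1+\beta)\bar J\le2\beta\bar J$. Put $\Phi=1+2\beta\bar J$. By \eqref{eq:drift}, each call multiplies $\E\Phi$ by at most $1+2\beta p/N$, whichever player makes it. Jensen's inequality then gives
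\[
\E\bar K\le\log_4\E\Phi(Nn)\le2\beta pn .
\]
Choose $L$ so that $w=A^{L-1}\one$ is nonzero, and take $p=\min\{1/(4L),\ \bar wL/(4\beta n)\}$. Then $\E\bar K\le\bar wL/2$. Since $w\le\one$, the average of the numbers $w_i(1-\E K_i/L)$ is at least $\bar w/2$. Proposition~\ref{prop:err} with a small $\eta$ yields
\begin{equation}\label{eq:avg}
\frac1N\sum_i\E\|\hat x_i-x_i^*\|\ge\frac{M\bar w}{65}\min\Big\{1,\ L\sqrt{\frac{\bar w}{\beta n}}\Big\}.
\end{equation}
The left side is at most $\epsilon$ for an $\epsilon$-NE$_\infty$, and at most $\epsilon/\sqrt N$ for an $\epsilon$-NE$_2$.

For (a), take $L=L_*\ge\kappa/2$. All entries of $w$ are equal, so $\bar w\ge1/2$. Then \eqref{eq:avg} gives $n\ge\kappa^2Q/(8\cdot130^2\beta)$.

For (b), take $L=\max\{1,L_*-1\}\ge\kappa/4$. If $L_*=1$, then $\bar w=1$. Otherwise $1/2\le\|Aw\|_\infty\le\beta\bar w$. In both cases $\bar w\ge1/(2\beta)$, and \eqref{eq:avg} gives $n\ge\kappa^2Q/(32\cdot130^2\beta^4)$. \eop

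\begin{corollary}[{\bf Cycles of tiers}]\label{cor:tier}
Arrange the players in a cycle of $m\ge2$ tiers of equal size, and let $0<a<1$. Put $a_{ij}=am/N$ if $j$ lies in the tier preceding that of $i$, and $a_{ij}=0$ otherwise. Then $n_{\rm all}=\Theta((\kappa+\kappa^2/m)Q)$, and the price of synchrony is $\Theta(\min\{m,\kappa\})$.
\end{corollary}
\pf The lower bound follows from Theorem~\ref{thm:syn} and from Theorem~\ref{thm:dense}(a) with $\beta=m$. For the upper bound, number the players tier by tier. Then $A_+\one$ is $a$ times the indicator of the first tier, and a walk visits that tier once every $m$ moves. Since $1-a^m\ge ma^m(1-a)$,
\[
\omega\le1+\frac{1}{1-a^m}\le2+\frac{\kappa}{m}.
\]
Now apply Theorem~\ref{thm:cyc}. \eop

The gain can also disappear on networks whose degrees do not grow with $N$.

\begin{theorem}[{\bf Expanders}]\label{thm:exp}
Let $A=aP$, where $0<a<1$ and $P$ is doubly stochastic with $\|P-\one\one^T/N\|\le\lambda$ for some $\lambda\in(0,1]$. Then $n_{\rm all}=\Omega(\kappa\min\{\kappa,\lambda^{-1/2}\}\,Q)$. In particular, the price of synchrony is $\Theta(1)$ if $\lambda\le\kappa^{-2}$.
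\end{theorem}
\pf See Appendix~\ref{app}. \eop

\begin{remark}\rm We add three comments on these bounds.\\
{\bf (i)} In both applications in \cite[Section 7]{LSPS}, the off-diagonal entries of each row of $A$ are equal, so one may take $\beta=2$. For the classes defined by such matrices, Theorem~\ref{thm:dense}(b) and Proposition~\ref{prop:sg} show that an $\epsilon$-NE$_2$ takes $\Theta(N\kappa^2Q)$ gradients per player. The factor $N/\epsilon^2$ in \cite[Corollary 1]{LSPS} therefore cannot be improved in general.\\
{\bf (ii)} The case $m=N$ of Corollary~\ref{cor:tier} is the directed ring. It has the same row sums, spectral norm and centralities as the complete network with entries $a/(N-1)$. Yet for $N\ge\kappa$, the two complexities differ by a factor of order $\kappa$. The contraction modulus alone does not determine the complexity.\\
{\bf (iii)} Non-bipartite Ramanujan graphs \cite{LPS} satisfy $\lambda\le\kappa^{-2}$ with degree $O(\kappa^4)$ and arbitrarily large $N$.
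\end{remark}

\section{Concluding Remarks}\label{sec:end}

We determined the worst-case complexity of synchronous schemes for every strictly diagonally dominant interaction matrix, up to universal constants. An asynchronous schedule can improve on it by a factor of order at most $\kappa$, and cyclic inexact BR attains this factor on every acyclic network.

The hard games use the full freedom of the assumptions in \cite{LSPS}. They depend on the budget, have large dimension, and have noise that consists of rare large values. We do not know whether the separation persists in fixed dimension, under Gaussian noise, or with uniformly Lipschitz Hessians. Our randomized model has predetermined inner-loop lengths, whereas those in \cite[Section 4]{LSPS} depend on each player's activation count. It also remains open to remove the logarithm in Corollary~\ref{cor:player}, and to determine $n_{\rm all}$ for general sparse networks with cycles, such as the undirected ring.

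\appendix
\section{Proof of Theorem \ref{thm:exp}}\label{app}

Consider a scheme with budget $n$ that returns an $\epsilon$-NE$_\infty$ on all of $\Games$. Let $\sigma=5/4$ and $|v|_\sigma=(N^{-1}\sum_i|v_i|^\sigma)^{1/\sigma}$. The doubly stochastic matrix $P$ is nonexpansive in this norm. The matrix $D=P-\one\one^T/N$ has norm at most $2$ on $\ell_1$ and at most $\lambda$ on $\ell_2$. By the Riesz--Thorin theorem, its norm on $\ell_\sigma$ is at most $2^{3/5}\lambda^{2/5}$. Thus
\begin{equation}\label{eq:RT}
|Dv|_\sigma^\sigma\le2\sqrt\lambda\,|v|_\sigma^\sigma .
\end{equation}

Let $Y_i(t)$ be the sum of $4^{\sigma k}$ over the lucky firings of player $i$ in the first $t$ calls. The proof of \eqref{eq:free} gives $V_i\le Y_i^{1/\sigma}+\frac12(PV)_i$, and therefore $|V|_\sigma^\sigma\le2^\sigma\bar Y\le3\bar Y$. When player $i$ makes call $t$, the conditional expected increase of $Y_i$ is at most
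\begin{equation}\label{eq:Y}
p\,(Z_i/2)^\sigma\sum_{k:\,r_{i,k}<1}r_{i,k}^{1/4}\le2p\,\big(1+(PV(t-1))_i\big)^\sigma .
\end{equation}

Put $F(s)=1+|V(s)|_\sigma$. This process is nondecreasing, and $F^\sigma=O(1+\bar Y)$. Fix $t$, and group the times $s\in\{0,\dots,t-1\}$ by the value of $\lfloor\log_2F(s)\rfloor$. If $s'$ is the last time in the group of $s$, then
\[
1+(PV(s))_i\le1+\bar V(s')+|(DV(s'))_i|\le2F(s)+|(DV(s'))_i| .
\]
Each player makes at most $n$ calls. By \eqref{eq:RT}, the sum of $|(DV(s'))_{i_{s+1}}|^\sigma$ over the calls of one group is thus at most $2nN\sqrt\lambda\,F(s')^\sigma$. Summing a geometric series over the groups gives $O(nN\sqrt\lambda\,F(t)^\sigma)$.

Let $\phi(t)=1+\E\bar Y(t)$. Summing \eqref{eq:Y} over the first $t$ calls, we obtain a universal constant $C\ge1$ such that
\[
\phi(t)\le1+\frac{Cp}{N}\sum_{s<t}\phi(s)+\delta\,\phi(t),\qquad\text{where }\delta=Cpn\sqrt\lambda .
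\]
If $\delta\le1/2$, then $\phi(t)\le e^{2\delta}+(2Cp/N)\sum_{s<t}\phi(s)$. The discrete Gronwall inequality gives $\phi(Nn)\le e^{2\delta+2Cpn}\le e^{4Cpn}$. Each $V_i$ is a nonnegative integer, so $\bar V\le|V|_\sigma^\sigma\le3\bar Y$. By Jensen's inequality,
\[
\E\bar K\le\log_4\big(1+3\E\bar Y(Nn)\big)\le3\ln\phi(Nn)\le12Cpn .
\]

Finally, take $L=L_*$ and
\[
p=\min\Big\{\frac1{4L},\ \frac{\min\{L,\lambda^{-1/2}\}}{24Cn}\Big\}.
\]
Then $\delta\le1/2$ and $\E\bar K\le L/2$. Every entry of $A^{L-1}\one$ equals $a^{L-1}\ge1/2$. Averaging Proposition~\ref{prop:err} over the players and letting $\eta\to0$ gives $\epsilon\ge M\sqrt{pL}/64$. As $\epsilon<M/128$, the minimum that defines $p$ is attained by its second term. Hence $n=\Omega(L\min\{L,\lambda^{-1/2}\}\,Q)$, and $L\ge\kappa/2$ completes the proof. \hfill$\Box$

\end{document}
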